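# Variance Reduction Is Optimal in Logarithmic Dimension: Lower Bounds for Group Sparse Finite Sums with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the losses are nonnegative, a group sparse regularizer bounds the level sets of the objective and limits the number of nonzero groups in a solution. The classical lower bounds for variance-reduced nonconvex optimization use distant solutions in spaces of polynomial dimension, so they leave room for much faster methods on such problems. We rule this out under a mild condition on the groups.

Consider $N$ nonnegative $L$-smooth losses, an initial objective value at most $\Delta$, and an accuracy $\epsilon\le c\sqrt{L\Delta/N}$. Let $T=L\Delta/\epsilon^2$. Suppose that some groups of total weight at most $c\sqrt{L\Delta}$ contain at least $C\log T$ variables, where $c$ and $C$ are absolute constants. Then every randomized algorithm needs $\Omega(\sqrt N\,T)$ component evaluations to find an $\epsilon$-stationary point, even if the initial level set has radius at most $\sqrt{\Delta/L}$. This matches proximal variance reduction up to a constant factor. The order of the dimension is sharp: with this radius and $n$ variables, $O(\sqrt N\,T^{1-1/(n+2)})$ evaluations suffice.

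## 1 Introduction

Group sparse regularization is used to select features and to remove neurons or filters from a network. Much effort has gone into stochastic methods that exploit the resulting structure. One example is `AdaHSPG+` of Dai et al. (2023), which alternates variance-reduced proximal steps with half-space steps on a predicted support. Its authors give an asymptotic convergence result under a bounded-iterates assumption. They conjecture that further variance reduction would yield a complexity bound.

This raises the question of how good such a bound could be. A method of this kind searches a bounded region for a point with few nonzero groups, and one might expect it to need fewer gradients than a general-purpose method. We show that in the worst case it does not, once a solution can have logarithmically many nonzero variables at moderate cost.

### 1.1 Problem formulation

We study
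$$
\min_{x\in\mathbb R^n}\Big\{\psi(x):=\underbrace{\frac1N\sum_{i=1}^N f_i(x)}_{f(x)}+\underbrace{\sum_{g\in\mathcal G}\lambda_g\|[x]_g\|}_{r(x)}\Big\},\tag{1}
$$
where $\mathcal G$ is a partition of the coordinates, $\lambda_g\ge0$, and each $f_i$ is nonnegative with an $L$-Lipschitz gradient. A starting point $x_0$ with $\psi(x_0)\le\Delta$ is given.

The regularizer restricts the problem in two ways. Suppose that all weights equal $\lambda>0$. Then $\sum_g\|[x]_g\|\le\Delta/\lambda$ on the initial level set. Moreover, since $\|\nabla f\|^2\le2Lf$, a stationary point in that set has at most $2L\Delta/\lambda^2$ nonzero groups. Neither bound depends on $N$ or on the accuracy.

### 1.2 Literature review

Recursive variance reduction finds an $\epsilon$-stationary point of (1) with $O(N+\sqrt N L\Delta/\epsilon^2)$ component gradients (Wang et al., 2019; Pham et al., 2020). Without a regularizer, this order is optimal under mean-squared smoothness (Fang et al., 2018; Zhou & Gu, 2019). Peng et al. (2026) recently proved it optimal under individual smoothness. Carmon et al. (2020) proved the lower bound $\Omega(L\Delta/\epsilon^2)$ for $N=1$. Arjevani et al. (2023) proved $\Omega(L\Delta\sigma/\epsilon^3)$ for mean-squared smooth oracles of variance $\sigma^2$.

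These results take the worst case over the dimension, and their chain constructions spend new coordinates on every step. The variance-reduction chains also travel far. Those of Fang et al. and Arjevani et al. end at distances of order $N^{1/4}\sqrt{\Delta/L}$ and $\sqrt{\sigma/\epsilon}\sqrt{\Delta/L}$. Shortening them to fit in radius $\sqrt{\Delta/L}$ loses the entire factor $\sqrt N$ or $\sigma/\epsilon$. The distance-based bound of Carmon et al. restricts the global minimizers, but not the level set.

Low dimension can help. Vavasis (1993) combined grid search with descent to obtain the rate $\epsilon^{-2n/(n+2)}$ on a cube. Bubeck & Mikulincer (2020), Chewi et al. (2023), and Hollender & Zampetakis (2023) give sharper results in small fixed dimensions. To our knowledge, the literature does not determine the dimension at which this advantage disappears, even for $N=1$.

Our construction borrows several ideas. Hiding a path in a background that flows to its start goes back to Hirsch et al. (1989) and Vavasis (1993). Clock coordinates appear in lower bounds for local search (Zhang, 2009), and nested checkpoints appear in reversible computation (Bennett, 1989). Peng et al. (2026) spread hidden information across the components to retain individual smoothness. Our clock curve uses random Fourier features (Rahimi & Recht, 2007). The new ingredient is a way to erase and reuse coordinates that creates no stationary points and loses only a constant factor overall.

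### 1.3 Our contributions

Let $T=L\Delta/\epsilon^2$ and assume $\epsilon\le c\sqrt{L\Delta/N}$.

- **A tight lower bound with bounded level sets.** If some groups of total weight at most $c\sqrt{L\Delta}$ contain $C\log T$ variables, then (1) has complexity $\Theta(\sqrt N\,T)$. This remains true when the initial level set has radius at most $\sqrt{\Delta/L}$ (Theorem 3.6). The result covers the $\ell_1$ penalty for $n\ge C\log T$ and $\lambda$ up to order $\sqrt{L\Delta}/\log T$.

- **The order of the critical dimension.** With the same radius bound, the complexity is $o(\sqrt N\,T)$ when $n=o(\log T)$ (Theorem 3.7). For $N=1$ and $r=0$, gradient descent is therefore optimal in dimension $O(\log T)$, and in no smaller order of dimension.

- **Streaming problems.** Under the same conditions on the groups and the radius, $\Omega(L\Delta\sigma/\epsilon^3)$ evaluations are needed when $C\epsilon\le\sigma\le c\sqrt{L\Delta}$. This holds even for individually smooth losses with noise bounded by $\sigma$ (Corollary 3.8).

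### 1.4 Preliminaries and notations

Norms are Euclidean or operator norms, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The proximal gradient step is $s(x;\eta)=\mathrm{Prox}_{\eta r}(x-\eta\nabla f(x))-x$.

**Definition 1.1.** A point $x$ is *$\epsilon$-stationary* if $2L\|s(x;1/(2L))\|\le\epsilon$.

For such a point, the optimality condition of the proximal map shows that $x^+=x+s(x;1/(2L))$ satisfies
$$
\|x^+-x\|\le\epsilon/(2L),\qquad \operatorname{dist}(0,\partial\psi(x^+))\le3\epsilon/2.\tag{2}
$$

A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm knows $r$, $x_0$, and all parameters. It may choose indices and points adaptively and at random, and it may output a point that it has not queried.

## 2 The Hard Instance

We work in units in which the smoothness and the accuracy are absolute constants. The instance depends on $N$ and on a radius $\rho\ge C_0\sqrt N$, which will be of order $\sqrt T$. The absolute constants $K$, $K'$, and $C_0\ge16$ are chosen sufficiently large, in that order.

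The instance has a scalar *clock* $\tau$ and a few blocks of variables called *slots*. As the clock advances, a fixed program writes random *keys* into the slots and later erases them. The objective moves the clock forward when the current keys are in place, and backward otherwise. Section 2.1 gives the program, Section 2.2 turns it into a smooth function, and Section 2.3 folds the clock into a ball.

### 2.1 Main program

Set $\rho_1=C_0\sqrt N$ and $\rho_{j+1}=\min\{\rho_j^{5/4},\rho\}$. Let $k$ be the first index with $\rho_k=\rho$. Define
$$
D_j=\rho_j^{3/2}\ \ (j<k),\qquad D_k=\rho^2,\qquad d_j=\lceil12\log\rho_j\rceil .
$$
Each *level* $j\le k$ has two slots of dimension $d_j$, and $w$ denotes the vector of all slots. For a key $e$ of level $j$, we write $\rho_e=\rho_j$ and denote its slot by $w_e$.

The program keeps a stack of keys, each carrying a time *stamp*. It uses two operations.

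- `Push` places a new key on top and stamps it with the starting time of the operation.
- `Delete` removes the key directly beneath the top. The top key inherits the stamp of the removed key.

The key added or removed is the *target*. An operation with target $e$ takes clock time $K\rho_e$. Stamps increase from the bottom of the stack to the top.

---
**Algorithm 1** `Run`$(j)$.

1. **repeat**
2. &emsp;If $j>1$, call `Run`$(j-1)$.
3. &emsp;`Push` a new key of level $j$.
4. &emsp;While the key beneath the top was created in this call or its subcalls, `Delete` it.
5. **until** this call has lasted at least $KD_j$.

---

Each call leaves one key on the stack, so line 4 deletes at most two keys. At most two keys of any level are present at once, and a new key takes a free slot of its level.

The program is `Run`$(k)$, started at $\tau=0$ with an empty stack. Let $\ell$ be its duration, $e^*$ its last key, and $G$ its number of level-one keys. This schedule is deterministic and public.

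The values of the keys are random. Independently for each key $e$, of level $j$, draw independent vectors $v_{e,1},\dots,v_{e,N}\sim\mathcal N(0,I/d_j)$ in $\mathbb R^{d_j}$. Put $u_e=N^{-1/2}\sum_i v_{e,i}$. We condition on all $N+1$ vectors having norm at most $2$. By Gaussian concentration, this event has probability at least $1-(N+1)e^{-d_j/2}\ge1/2$.

### 2.2 A smooth step for each operation

Fix smooth scalar functions with the following properties.

- $a$ is nonincreasing, equals $1$ on $[0,\frac1{32}]$, and vanishes on $[\frac1{16},\infty)$.
- $\bar a$ is nonincreasing, is constant near $0$, has $\bar a'\le-1$ on $[\frac1{32},\frac1{16}]$, and vanishes on $[\frac18,\infty)$.
- $\zeta$ is nonincreasing, equals $1$ on $[0,4]$, and vanishes on $[5,\infty)$.
- $\omega$ is nondecreasing, vanishes on $[0,3]$, and has $\omega'(t)=t$ for $t\ge4$.
- $\alpha$ is nondecreasing, vanishes on $[0,\frac25]$, and equals $1$ on $[\frac35,1]$.
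- $q$ takes values in $[0,1]$, equals $1$ on $[\frac15,\frac45]$, and vanishes near $0$ and $1$.
- $\xi$ is convex, vanishes on $(-\infty,0]$, and equals $2t-1$ for $t\ge1$.

For a key $e$, let $R_e=\|w_e/\rho_e-u_e\|$ and define
$$
A_e=a(R_e),\qquad B_e=\rho_e\bar a(R_e),\qquad
\Phi_e=\zeta\Big(\frac{\|w_e\|}{\rho_e}\Big)\Big(25\rho_e+\langle u_e,w_e\rangle-\frac{\|w_e\|^2}{2\rho_e}\Big)\ge0 .
$$
The key is *right* if $A_e=1$ and *wrong* if $A_e=0$. The term $B_e$ will exclude intermediate values of $A_e$ at stationary points. The term $\Phi_e$ attracts the slot to $\rho_eu_e$ from far away.

For a stack $S=(e_1,\dots,e_p)$, listed from the bottom and with stamps $b_1\le\dots\le b_p\le\tau$, set
$$
P_S=\sum_{l=1}^p2(\tau-b_l)(1-A_{e_l})\prod_{l'<l}A_{e_{l'}},\qquad E_S=P_S-\sum_{e\in S}B_e .
$$
If every key is right or wrong, then $P_S=2(\tau-b_l)$ for the lowest wrong key $e_l$, and $P_S=0$ if there is none. Since $P_S$ is multilinear, it is nonincreasing in each $A_e$.

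Consider an operation that starts at $\tau_0$, has target $e$, and changes $S$ into $S'$. On its time interval, define
$$
h(\tau,w)=-\tau+(1-\alpha)E_S+\alpha E_{S'}-q\cdot\Big(B_e+\Phi_e\prod_{e'\in S\cap S'}A_{e'}\Big),\tag{3}
$$
with $\alpha$ and $q$ evaluated at $(\tau-\tau_0)/(K\rho_e)$. For $\tau\le0$, put $h=-\tau$. For $\tau\ge\ell$, put
$$
h=-\tau+E_{(e^*)}+\rho\,\xi\big((\tau-\ell)/\rho\big).
$$
These pieces join smoothly.

The component $h_i$ is defined in the same way, with one change. During the `Push` of a level-one key $e$, the vector $u_e$ in $\Phi_e$ is replaced by $\sqrt N v_{e,i}$. Thus $h=\frac1N\sum_ih_i$. Finally, let
$$
V(w)=\sum_{j=1}^k\ \sum_{\text{slots }w'\text{ of level }j}\rho_j^2\,\omega(\|w'\|/\rho_j).
$$

### 2.3 A folding step

The clock has length of order $\rho^2$, and we must fit it into radius $O(\rho)$. Put $\Lambda=\ell/\rho+1$ and $\vartheta(t)=\tanh t+t/\Lambda$. Appendix A.1 constructs a smooth curve $\gamma$ on $[-3,\Lambda+2]$, in dimension $O(\log\rho)$. The curve and its first three derivatives are bounded by $C$, and
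$$
\|\gamma(t)\|^2=2\vartheta(t)^2,\qquad\|\gamma(t)-\gamma(t')\|\ge c\min\{1,|t-t'|\}.\tag{4}
$$

For a small absolute $\delta\in(0,1)$, each $y$ within distance $\delta$ of the curve has a unique nearest parameter $t=t(y)$. For these points, define
$$
\nu=y-\gamma(t),\qquad\kappa(t)=\xi(t-\Lambda)+\xi(-1-t),\qquad m(y)=\min\{\delta^2,\|\nu\|^2+\kappa(t)\}.
$$
Put $m=\delta^2$ elsewhere, and let $\Omega=\{m<\delta^2\}$.

Let $\chi$ be a smooth cutoff equal to $1$ for $m\le\delta^2/4$ and to $0$ for $m\ge\delta^2/2$. Let $\theta$ be smooth and nondecreasing, with $\theta(m)=m$ for $m\le\delta^2/2$ and $\theta$ constant for $m\ge3\delta^2/4$. In the variable $z=(\rho y,w)$, the hard functions are
$$
F_i(z)=\rho^2\Big[\big(1-\chi(m)\big)\frac{\|y\|^2}2+K'\theta(m)\Big]+\chi(m)\,h_i\big(\rho t(y),w\big)+V(w).\tag{5}
$$
The term containing $h_i$ is zero outside $\Omega$. We write $F=\frac1N\sum_iF_i$.

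## 3 Complexity Analysis

This section states the results, and the appendix contains the proofs. We consider the following class of problems.

**Assumption 3.1.** Each $f_i$ is nonnegative and has an $L$-Lipschitz gradient, and $\psi(x_0)\le\Delta$.

**Assumption 3.2.** Every $x$ with $\psi(x)\le\psi(x_0)$ satisfies $\|x-x_0\|\le\sqrt{\Delta/L}$.

The first lemma shows that the instance is long, low-dimensional, and smooth.

**Lemma 3.3.** *We have $G\ge c\rho^2/\rho_1$, and $z$ has dimension at most $C\log\rho$. For all $i$ and $z$,*
$$
|F_i(0)|\le C\rho^2,\quad\|\nabla F_i(z)-z\|\le C\rho,\quad\|\nabla^2F_i(z)\|\le C,\quad\|\nabla F_i(z)-\nabla F(z)\|\le C\sqrt N .
$$

The second shows that every approximate stationary point contains the last key.

**Lemma 3.4.** *There is an absolute $c_1\in(0,1)$ such that $\|\nabla F(z)\|\le c_1$ implies $R_{e^*}<1/32$.*

The third shows that the last key is hard to find.

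**Lemma 3.5.** *An algorithm that makes at most $c\sqrt N\rho^2$ queries to $F_1,\dots,F_N$ outputs a point with $R_{e^*}\le1/8$ with probability at most $1/10$.*

We can now state the main theorem.

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c\sqrt{L\Delta/N}$ and $T=L\Delta/\epsilon^2$. Suppose that some $\mathcal G_0\subseteq\mathcal G$ satisfies*
$$
\sum_{g\in\mathcal G_0}|g|\ge C\log T,\qquad\sum_{g\in\mathcal G_0}\lambda_g\le c\sqrt{L\Delta}.\tag{6}
$$
*Then there are a point $x_0$ and a distribution over losses satisfying Assumptions 3.1 and 3.2 on which every randomized algorithm with at most $c\sqrt N\,T$ queries returns an $\epsilon$-stationary point with probability at most $1/10$. These losses also satisfy $\|\nabla f_i-\nabla f\|\le C\sqrt N\epsilon$ everywhere.*

The next theorem gives the matching upper bound and shows that logarithmic dimension is necessary. It applies the warm start of Vavasis (1993) to a variance-reduced method.

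**Theorem 3.7.** *Under Assumptions 3.1 and 3.2, with $N\le T$ and any groups and weights, $C\sqrt N\,T^{1-1/(n+2)}$ queries suffice to find an $\epsilon$-stationary point with probability at least $9/10$.*

Sampling a component at random is a special case of choosing it. Taking $N=\lfloor(\sigma/(C\epsilon))^2\rfloor$ in Theorem 3.6 therefore gives the following.

**Corollary 3.8.** *Let $C\epsilon\le\sigma\le c\sqrt{L\Delta}$, and assume (6). Consider expectations of nonnegative $L$-smooth losses whose gradients lie within $\sigma$ of their mean, with $\psi(x_0)\le\Delta$ and Assumption 3.2. In the worst case, finding an $\epsilon$-stationary point with probability above $1/10$ takes $\Omega(L\Delta\sigma/\epsilon^3)$ sample evaluations, even if samples may be revisited.*

*Remark* 3.9 (the weights). If all weights equal $\lambda\ge2\sqrt{L\Delta}$, then $\|\nabla f(0)\|\le\sqrt{2L\Delta}+L\Delta/\lambda\le\lambda$, so the origin is stationary. Condition (6) reaches this trivial range up to a constant factor when one group has $C\log T$ variables. For singleton groups, it does so up to a factor of order $\log T$.

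*Remark* 3.10 (consequence for half-space methods). We do not analyze `AdaHSPG+` itself. Theorem 3.6 applies to it and to all its variance-reduced variants. Under the theorem's hypotheses, no rule for predicting supports, switching steps, or projecting groups improves the worst-case order $\sqrt N L\Delta/\epsilon^2$. Such rules may still give sparser iterates or cheaper evaluations.

## 4 Conclusion

For $\epsilon\le c\sqrt{L\Delta/N}$ and under (6), the query complexity of group sparse finite sums with nonnegative smooth losses is $\Theta(\sqrt N L\Delta/\epsilon^2)$. This holds even when the initial level set has radius $\sqrt{\Delta/L}$. For that radius, $\log(L\Delta/\epsilon^2)$ is the smallest order of dimension in which the bound can hold. Two cases remain open: the exact exponent in smaller dimensions, and the $\ell_1$ penalty with $\lambda$ between orders $\sqrt{L\Delta}/\log T$ and $\sqrt{L\Delta}$.

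## A Proofs

### A.1 Proof of Lemma 3.3

**Length of the program.** Since $\rho_1\ge16$, we have $\rho_{j+1}\ge2\rho_j$ except possibly at the last step. A sum of a fixed nonzero power of the radii is therefore at most a constant times its largest term.

Let $\ell_j$ be the duration of `Run`$(j)$, with $\ell_0=0$, and let $G_j$ be its number of level-one keys. One round of the loop lasts at most $\ell_{j-1}+3K\rho_j$. Hence
$$
KD_j\le\ell_j\le KD_j+\ell_{j-1}+3K\rho_j,
$$
which gives $\ell_j\le4K\sum_{l\le j}D_l\le CD_j$. In particular, $\rho\le\Lambda\le C\rho$.

We have $G_1/\ell_1\ge1/(2K\rho_1)$. For $j\ge2$,
$$
\frac{G_j}{\ell_j}\ge\frac{G_{j-1}}{\ell_{j-1}+3K\rho_j}\ge\frac{G_{j-1}}{\ell_{j-1}}\cdot\frac1{1+3\rho_{j-1}^{-1/4}} .
$$
The product of the last denominators is bounded by an absolute constant. Thus $G\ge c\rho^2/\rho_1$.

**The curve.** Draw $\beta_1,\dots,\beta_{d_0}$ independently and uniformly from $[1,2]$. Let $\varphi(t)=d_0^{-1/2}(\cos\beta_lt,\sin\beta_lt)_{l\le d_0}$. For $u\ge1$,
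$$
\mathbb E\cos(\beta_lu)=\frac{2\cos(3u/2)\sin(u/2)}u<0.96 .
$$
The empirical mean of $\cos(\beta_lu)$ is $2$-Lipschitz in $u$. Apply Hoeffding's inequality on a grid of spacing $1/200$ in $[1,\Lambda+5]$. For $d_0=\lceil C\log\rho\rceil$, some choice of frequencies keeps this mean below $0.98$ on the whole interval. Fix that choice.

For $|u|\le1$, we have $1-\cos(\beta_lu)\ge cu^2$. Therefore $\|\varphi(t)-\varphi(t')\|\ge c\min\{1,|t-t'|\}$ on $[-3,\Lambda+2]$.

Set $\gamma(t)=\vartheta(t)(\varphi(t),1)$. The derivative bounds and the first part of (4) are immediate. If $t,t'\ge1$, the second part follows from
$$
\|\gamma(t)-\gamma(t')\|^2=2(\vartheta(t)-\vartheta(t'))^2+\vartheta(t)\vartheta(t')\|\varphi(t)-\varphi(t')\|^2 .
$$
Otherwise it follows from the last coordinate, since $\vartheta'\ge c$ on $[-3,2]$. In particular, $\|\gamma'\|\ge c$.

Let $y$ be within $\delta$ of the curve. By (4), its nearest parameters lie in an interval of length $C\delta$. For small $\delta$, the function $t\mapsto\|y-\gamma(t)\|^2$ has second derivative at least $c$ on that interval, so $t(y)$ is unique.

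On $\Omega$ we have $t(y)\in(-2,\Lambda+1)$, and hence $\nu\perp\gamma'$. The implicit function theorem gives
$$
\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle\nu,\gamma''\rangle},\qquad\nabla m=2\nu+\kappa'\nabla t.\tag{7}
$$
Thus $\|\nabla t\|\ge c$, and the first two derivatives of $t$ and $m$ are bounded by $C$ on $\Omega$. Since $m$ is continuous and $\chi,\theta$ are constant near $\delta^2$, the functions (5) are smooth.

The numbers $\log\rho_j$ grow geometrically for $j<k$. The total dimension is therefore $2d_0+1+2\sum_jd_j\le C\log\rho$.

**Derivative bounds.** Restrict $\tau$ to $[-3\rho,\ell+3\rho]$. Say that a function has *size* $(D,\varrho)$ if its derivatives of orders $p=0,1,2$ have norm at most $CD/\varrho^p$.

The *age* of a key is $\tau$ minus its stamp. A key's stamp is never earlier than the start of the call that pushed it. A key of level $j<k$ is removed at most $2K\rho_{j+1}$ after that call ends. Hence every key of level $j\le k$ has age at most $CD_j$.

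There are at most two keys per level. A product of factors $A_e$ or $1-A_e$ over distinct current keys therefore has size $(1,\rho_j)$, where $j$ is the lowest level involved. The coefficient of a summand of $P_S$ is at most twice the age of each key in that summand. The summand thus has size $(D_j,\rho_j)$.

Levels are nonincreasing up the stack, except possibly at the top. Each $j$ therefore arises in this way for at most three summands. The terms $B_e$ have size $(\rho_e,\rho_e)$, with at most two per level.

In (3), write $(1-\alpha)E_S+\alpha E_{S'}=E_S+\alpha(E_{S'}-E_S)$. The parts containing $\alpha$ or $q$ expand into at most six terms. The amplitude of each is at most $C$ times the age, at the end of the operation, of the target and of every key in that term. Since $\alpha$ and $q$ have size $(1,\rho_e)$, each term has size $(D_j,\rho_j)$. Here $j$ is the lowest level among its keys and the target.

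For $p=0,1,2$, we have $\sum_jD_j/\rho_j^p\le C\rho^{2-p}$. The term $-\tau$ and the final term containing $\xi$ have size $(\rho^2,\rho)$. Hence $h$ has size $(\rho^2,\rho)$.

At any time, $h_i-h$ is either zero or a single term of size $(\sqrt N\rho_1,\rho_1)$. Since $\sqrt N\le\rho_1\le\rho$, the function $h_i$ also has size $(\rho^2,\rho)$. Finally, $\|\nabla^2V\|\le C$ and $\|\nabla V(w)-w\|\le C\rho$. The four claimed bounds follow from (5) by the product and chain rules. $\square$

### A.2 Proof of Lemma 3.4

**Step 1: the unfolded clock.** Let $H=h+V$, and suppose $\|\nabla_wH\|<1/32$. We claim that

1. $\partial_\tau H=-1$ for $\tau\le0$, and $\partial_\tau H\ge1$ for $\tau\ge\ell+\rho$;
2. $|\partial_\tau H|\ge1/2$, unless $\tau\ge\ell$ and $R_{e^*}<1/32$.

The first assertion follows directly from the definition of $h$. For the second, consider an operation from $S$ to $S'$ with target $e$, and let $e'\in S\cup S'$.

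If $\|w_{e'}\|\ge4\rho_{e'}$, the gradient of $V$ in that slot has norm at least $4\rho_1$. The only other possible contribution comes from $\Phi_{e'}$ and has norm at most $C$. For large $C_0$ this contradicts our supposition. Hence $\|w_{e'}\|<4\rho_{e'}$.

Differentiate $H$ in this slot along the unit vector pointing away from $\rho_{e'}u_{e'}$. Every contribution is nonnegative:

- $H$ is nonincreasing in $A_{e'}$ and $B_{e'}$, because of the monotonicity of $P_S,P_{S'}$ and the inequality $\Phi_e\ge0$.
- $V$ contributes only when $\|w_{e'}\|\ge3\rho_{e'}$, and then $\langle w_{e'},w_{e'}-\rho_{e'}u_{e'}\rangle\ge0$.
- For $e'=e$, the term containing $\Phi_e$ contributes $qR_e\prod_{e''\in S\cap S'}A_{e''}$.

Every key that occurs with nonzero weight in $(1-\alpha)P_S+\alpha P_{S'}$ has a coefficient of at least $1$ on its term $-B_{e'}$. For the target, this uses $q=1$ when $0<\alpha<1$. Such a key cannot have $R_{e'}\in[\frac1{32},\frac1{16}]$, so it is right or wrong.

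The terms containing $B_e$ and $\Phi_e$ contribute at most $C/K\le1/2$ to $|\partial_\tau H|$. The rest of $\partial_\tau H$ is
$$
M=-1+(1-\alpha)\partial_\tau P_S+\alpha\,\partial_\tau P_{S'}+(\partial_\tau\alpha)(P_{S'}-P_S).
$$
When all keys of a stack are right or wrong, $\partial_\tau P_S$ equals $2$ if one is wrong and $0$ otherwise. There are three cases.

- **Case 1: $\alpha\in\{0,1\}$.** Then $\partial_\tau\alpha=0$, so $M=\pm1$.
- **Case 2: $0<\alpha<1$ and all keys in $S\cap S'$ are right.** The contribution of $\Phi_e$ forces $R_e<1/32$. All keys are then right, and $M=-1$.
- **Case 3: $0<\alpha<1$ and a key in $S\cap S'$ is wrong.** Both slopes equal $2$. For a `Push`, we have $P_{S'}=P_S$. The same holds for a `Delete` if some key beneath $e$ is wrong. Otherwise the top key is wrong and inherits the stamp of $e$, so $P_{S'}\ge P_S$. In each situation, $M\ge1$.

Thus $|\partial_\tau H|\ge1/2$ during every operation.

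For $\tau\ge\ell$, the same radial argument gives $R_{e^*}\notin[\frac1{32},\frac1{16}]$. If $R_{e^*}>1/16$, then $\partial_\tau H\ge1$. This proves the claim.

**Step 2: the folded clock.** Suppose $\|\nabla F\|\le c_1$. Then $\Gamma:=\rho^{-2}\nabla_yF$ has norm at most $c_1/\rho$. We consider four regions, taking $c_1$ sufficiently small.

*Outside $\Omega$.* Here $\Gamma=y$. Since $\gamma(0)=0$, property (4) shows that $\Omega$ contains the open ball of radius $\delta$ about the origin. Thus $\|\Gamma\|\ge\delta$, a contradiction.

*The region $\delta^2/2<m<\delta^2$.* Here $\Gamma=y+K'\theta'(m)\nabla m$. By (4) and (7),
$$
\langle\Gamma,\gamma'\rangle=2\vartheta\vartheta'+K'\theta'(m)\,\kappa'\,\langle\nabla t,\gamma'\rangle .
$$
Each term is zero or has the sign of $t$. Since $\vartheta'\ge1/\Lambda\ge c/\rho$, we obtain $|\vartheta(t)|\le Cc_1$. Hence $|t|\le1$ and $\|\gamma(t)\|\le\delta/4$. It follows that $\kappa=0$ and $\|\nu\|>\delta/\sqrt2$. But then
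$$
\langle\Gamma,\nu/\|\nu\|\rangle\ge\|\nu\|-\|\gamma(t)\|\ge\delta/4,
$$
again a contradiction.

*The region $\delta^2/4\le m\le\delta^2/2$.* Convexity gives $|\kappa'|\ge\kappa$ on $[-2,\Lambda+1]$. The two terms of $\nabla m$ in (7) are orthogonal, so $\|\nabla m\|\ge c$. Since $h$ has size $(\rho^2,\rho)$, we have $\|\Gamma-K'\nabla m\|\le C$ with $C$ independent of $K'$. A large $K'$ excludes this region.

*The region $m<\delta^2/4$.* Here $F=\rho^2K'm+H(\rho t,w)$, so $\|\nabla_wH\|\le c_1<1/32$. The component of the gradient along $\gamma'$ gives
$$
|\rho K'\kappa'+\partial_\tau H|\le Cc_1<1/2 .
$$
If $\kappa'<0$ then $\tau<0$, and if $\kappa'>0$ then $\tau>\ell+\rho$. Assertion 1 excludes both. Thus $\kappa'=0$, and assertion 2 gives $R_{e^*}<1/32$. $\square$

### A.3 Proof of Lemma 3.5

Keys of low level have small dimension, so an algorithm may find some of them by chance. We show that this saves only a small part of the work. Let the algorithm make at most $Q$ queries.

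**What a query reveals.** A query with $y\in\Omega$ determines a time $\tau=\rho t(y)$. We take the intervals of the operations to be half-open and use the following terms.

- The query *tests* the keys in $S\cup S'$ for the operation containing $\tau$. It tests only $e^*$ if $\tau\ge\ell$. It tests nothing if $\tau<0$ or $y\notin\Omega$.
- It *hits* a tested key $e$ if $R_e\le1/8$.
- It *opens* the operation if it hits every key in $S\cap S'$.
- It gives a *hint* about $e$ if it opens the `Push` of the level-one key $e$.
- It *exposes* $e$ if it hits $e$, or if it opens an operation with target $e$ other than a level-one `Push`.

We count the output as one more query, which tests only $e^*$.

If a query does not hit $e$, the terms $A_e$ and $B_e$ contribute nothing to its answer. If it does not open its operation, the term containing the target's $\Phi$ vanishes near the query point. Consequently, an answer that does not expose $e$ involves the random vectors of $e$ only if it is a hint. In that case it involves only $v_{e,i}$, where $i$ is the queried component.

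Suppose the first exposure of $e$ is a hit. We call $e$ *earned* if an earlier query gave a hint about it, and *guessed* otherwise.

**A covering argument.** Let $I_e$ consist of the keys pushed from the start of the call that pushes $e$, up to and including $e$. Algorithm 1 has the following properties.

- When a `Push` begins, the sets $I_{e'}$ of the keys on the stack partition all earlier keys.
- If $e$ is deleted beneath $e'$, then $I_e\subseteq I_{e'}$.
- If $e$ has level $j$, then $I_e$ contains at most $\ell_j/(K\rho_1)\le\rho_j^2$ level-one keys, for large $C_0$.

Let $U$ be the set of level-one keys that are earned or belong to $I_e$ for some guessed $e$. We claim that $U$ contains all level-one keys of $I_e$ whenever $e$ is exposed. Use induction on the first exposure, processing hits before openings within a query.

The claim is immediate for a guessed key. Next suppose that $e$ is earned, or is first exposed by the opening of its `Push`. All keys on the stack before that `Push` have then been hit. By induction, $U$ contains every level-one key preceding $e$. If $e$ itself has level one, it is earned and also belongs to $U$. Finally, if $e$ is first exposed by the opening of its `Delete`, the top key $e'$ has been hit and $I_e\subseteq I_{e'}$. This proves the claim.

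Since $I_{e^*}$ contains all keys, success implies $|U|=G$.

**Probability bounds.** Consider a Gaussian vector in $\mathbb R^d$ with covariance at least $I/(2d)$. Its density is at most $(d/\pi)^{d/2}$, and the unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$. It therefore lies in any given ball of radius $1/8$ with probability at most
$$
(\sqrt{2\mathrm e}/8)^d\le\exp(-d).\tag{8}
$$

Fix a key $e$ of level $j$, and let $n_e$ be the number of queries that test it. Condition on the algorithm's randomness and on all other keys.

First run the algorithm with $A_e$, $B_e$, and $\Phi_e$ replaced by zero. This run is independent of $u_e$. Its queries agree with the real ones up to and including the first exposure of, or hint about, $e$. By (8), the probability that $e$ is guessed within its first $\rho_j^6$ tests is at most $2\rho_j^6\exp(-d_j)$. The factor $2$ accounts for the conditioning in Section 2.1. Averaging and applying Markov's inequality to $n_e$ gives
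$$
\mathbb P(e\text{ is guessed})\le(2+\mathbb En_e)\,\rho_j^{-6}.\tag{9}
$$

For $j=1$, use a second simulated run that also retains the components' $\Phi_e$ terms during the `Push` of $e$. Its queries agree with the real ones up to and including the first exposure of $e$.

Consider this run with unconditioned Gaussian vectors $v_{e,i}$. Before each of its first $\lceil N/2\rceil$ tests of $e$, it has used at most $N/2$ of these vectors. Given those, the unused vectors remain independent Gaussians, even though the indices were chosen adaptively. Thus $u_e$ is conditionally Gaussian with covariance at least $I/(2d_1)$. Applying (8) and restoring the conditioning gives
$$
\mathbb P(e\text{ is earned})\le2N\rho_1^{-12}+2\,\mathbb En_e/N.\tag{10}
$$

Each level has at most $G$ keys, and each query tests at most two keys per level. Summing (9) and (10) yields, for large $C_0$,
$$
\mathbb E|U|\le2(G+Q+1)\sum_j\rho_j^{-4}+2GN\rho_1^{-12}+\frac{4(Q+1)}N\le\frac G{20}+\frac{5(Q+1)}N .
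$$
Also $NG\ge cN\rho_1\ge200$ for large $C_0$. If $Q\le NG/200$, it follows that $\mathbb P(|U|=G)\le1/10$. Lemma 3.3 gives $NG\ge c\sqrt N\rho^2/C_0$, which completes the proof. $\square$

### A.4 Proof of Theorem 3.6

**Adding the regularizer.** We first work in the units of Section 2, with weights satisfying $\sum_{g\in\mathcal G_0}\lambda_g\le\rho$. Let $J$ be the union of the groups in $\mathcal G_0$, and assume it is large enough to hold the variables of (5). Place those variables in $J$. Extend each $F_i$ to $\mathbb R^n$ by adding half the squared norm of the remaining coordinates. The four bounds of Lemma 3.3 persist, with a constant $C_1$.

Choose $x_0$ with $\|[x_0]_g\|=(C_1+5)\rho$ for $g\in\mathcal G_0$ and $[x_0]_g=0$ otherwise. Define
$$
\tilde r(x)=\sum_{g\in\mathcal G_0}\lambda_g\,p(\|[x]_g\|),\qquad
p(t)=\begin{cases}(t^2+\rho^2)/(2\rho),&t\le\rho,\\ t,&t\ge\rho.\end{cases}
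$$
The function $\tilde r$ is $\rho$-Lipschitz and has a $1$-Lipschitz gradient. It satisfies $\tilde r\le r+\rho^2/2$ and $\tilde r(x_0)=r(x_0)\le C\rho^2$. With $z=x-x_0$, set
$$
f_i(x)=F_i(z)-\tilde r(x)+C_2\rho^2 .
$$

These losses are $L_1$-smooth, where $L_1=C_1+1$. Lemma 3.3 gives
$$
F_i(z)\ge F_i(0)+\tfrac12\|z\|^2-C_1\rho\|z\|,
$$
so all $f_i$ are nonnegative for a large absolute $C_2$. Moreover, $\psi(x_0)\le C\rho^2$ and
$$
\psi(x)-\psi(x_0)\ge\tfrac12\|z\|^2-C_1\rho\|z\|-\tfrac12\rho^2 .
$$
The initial level set thus has radius at most $C\rho$.

Suppose that $\operatorname{dist}(0,\partial\psi(x))\le c_1$. The coordinates in $J$ give $\|\nabla_JF(z)\|\le c_1+2\rho$, so $\|[z]_J\|\le(C_1+3)\rho$. Every $g\in\mathcal G_0$ then has $\|[x]_g\|\ge2\rho$, and its terms in $r$ and $\tilde r$ cancel near $x$. Hence $\|\nabla_JF(z)\|\le c_1$, and Lemma 3.4 gives $R_{e^*}<1/32$.

**Scaling.** Multiply lengths by $\mu=2L_1\epsilon/(c_1L)$ and function values by $L\mu^2/L_1$. The losses become $L$-smooth, and gradients and weights are multiplied by $2\epsilon/c_1$.

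Take $\rho=c_2\sqrt T$. For a small absolute $c_2$, Assumptions 3.1 and 3.2 hold. With suitable $c$ and $C$ in the theorem, its hypotheses give $\rho\ge C_0\sqrt N$, the required bound on the normalized weights, and enough coordinates in $J$. Lemma 3.3 gives the asserted bound on $\nabla f_i-\nabla f$.

Let $x$ be $\epsilon$-stationary. By (2), the point $x^+$ has normalized residual at most $c_1$, so $R_{e^*}<1/32$ there. Its normalized distance from $x$ is at most $1\le\rho/16$. Therefore $R_{e^*}\le1/8$ at $x$.

One query to $F_i$ simulates one query to $f_i$. Lemma 3.5 now proves the theorem. $\square$

### A.5 Proof of Theorem 3.7

We use the following result of Wang et al. (2019) for `Prox-SpiderBoost`, combined with Markov's inequality. Suppose that each $f_i$ is $L$-smooth, $r$ is convex, and $\psi(\bar x)-\inf\psi\le\Delta'$. Then $O(N+\sqrt NL\Delta'/\epsilon^2)$ component gradients, starting from $\bar x$, give an $\epsilon$-stationary point with probability at least $9/10$.

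Put $\varsigma=3T^{-1/(2n+4)}$. If $\varsigma\ge1$, then $T^{1/(n+2)}\le9$, and it suffices to apply this result at $x_0$.

Otherwise, cover the ball of Assumption 3.2 by at most $(3/\varsigma)^n$ balls of radius $\varsigma\sqrt{\Delta/L}$. For each center $y$, compute $y^+=\mathrm{Prox}_{r/L}(y-\nabla f(y)/L)$ and $\psi(y^+)$, using $2N$ queries. Smoothness and the definition of $y^+$ give, for every $x$,
$$
\psi(y^+)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2+r(x)\le\psi(x)+L\|x-y\|^2 .
$$
A minimizer of $\psi$ lies in the covered ball. The best point $y^+$ therefore has gap at most $\varsigma^2\Delta$.

Starting `Prox-SpiderBoost` at that point gives a total query count of
$$
O\big(NT^{n/(2n+4)}+\sqrt N\varsigma^2T\big)=O\big(\sqrt N\,T^{1-1/(n+2)}\big),
$$
where the last step uses $N\le T$. $\square$
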